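# Near-Optimal Cleaves of Monolithic Processes with Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cleave splits a linear process into components that each hold some of its data parameters. Laveaux and Willemse gave requirements under which a cleave into two components is strongly bisimilar to the original process. These requirements do not say how small the components can be. We answer that question for generic data, and for any number of components that synchronise along trees. Tree decompositions of the summands always yield a valid cleave, with size bounds that can be read from the syntax. Our main result is a converse. Over large finite sorts, and for almost every interpretation of the function and predicate symbols, every cleave is matched by one of these in all components simultaneously, up to a factor polylogarithmic in the sort sizes. The converse assumes that sum variables appear as action arguments or updates, that no multi-action repeats a name, and that no conjunct is closed. With more than two components, it also assumes that no parameter is shared. Sizes are counted over all parameter values and before minimisation. In this setting we obtain the exact exponents of the achievable component sizes, and show that deciding them is NP-complete.

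## 1 Introduction

Tools for the process algebra mCRL2 [4] work on *linear process equations*, in which all parallelism has been replaced by data parameters and guarded updates. This form suits static analysis, but it leaves no components for compositional minimisation to work on.

Laveaux and Willemse [1] showed how to recover components. Their *cleave* distributes the parameters over two processes, which exchange the missing information through hidden synchronisation actions. Their main theorem states that, under four requirements, the composition of the two is strongly bisimilar to the original process.

Many cleaves meet these requirements, and some have components larger than the original process. The theorem does not distinguish useful cleaves from useless ones, and the precision attainable by static analysis is left open in [1]. Because the requirements are semantic, a cleave may encode its messages in any way and may exploit any accident of the data. It is therefore not clear that any syntactic method can come close to the best cleave.

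In this paper we strengthen the cleave theorem to a characterisation of the achievable sizes.

- We extend validity to any number of components, where each summand synchronises along a tree (Theorem 1). For two components the tree condition is no restriction.
- We construct cleaves from *plans*, which are tree decompositions of the terms of a summand. These cleaves are valid in every interpretation and come with explicit size bounds (Theorem 2).
- We prove that plans are complete for generic data (Theorem 3). For almost every interpretation over large finite sorts, and for every cleave, there are plans that do as well in *every* component, up to a polylogarithmic factor. This includes cleaves designed for that one interpretation.

The last result needs the three syntactic conditions of Definition 5, and disjoint parameter sets if there are more than two components. It reduces a search over all encodings to a search over a finite list of plans that does not depend on the data. It concerns unminimised components with all their states, which matches the fact that a cleave is valid for every initial state.

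**Related Work.** Later versions of [1] add heuristics for computing two-component cleaves and remark that cleaving can be applied recursively [2]. Bouwman, Laveaux, Luttik and Willemse [3] extend the technique so that components can be reduced modulo branching bisimilarity. That concerns the reduction of components after they are generated, whereas we ask which components should be generated. We know of no earlier optimality result for cleaves. Splitting along actions instead of parameters is studied in [5].

Plans adapt tree decompositions [6] and join trees [7]. We measure a bag by the term-cuts of Riis and Gadouleau [8], who showed that these cuts determine how many values a set of terms can take in a best interpretation. Our Lemma 2 is a variant of their result for random interpretations. Exchanging halves of two executions is the rectangle argument of communication complexity [9]. It also underlies the treewidth lower bounds in knowledge compilation [10]. Circuit partitioning with replication [11] minimises the communication between two parts, which Section 5 shows to be a different objective from ours.

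**Outline.** Section 2 recalls linear processes and their composition. Section 3 introduces cleaves with many components and plans. Section 4 states the completeness of plans and its consequences. Section 5 examines examples and the limits of the result, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

We fix a finite many-sorted signature of function and predicate symbols. *Terms* are built from variables and function symbols. A term that is not a variable is *compound*; this includes constants. An *atom* is a predicate symbol applied to terms. A term or atom without variables is *closed*.

An *interpretation* gives each sort a non-empty domain and each symbol a function or relation of the right type. We write $|t|$ for the size of the domain of the sort of $t$, and $\sigma(t)$ for the value of $t$ under an assignment $\sigma$. For a set $B$ of terms, $\sigma_{|B}$ is the tuple of their values.

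### 2.1 Labelled Transition Systems

An *action* is a name with a tuple of data arguments. A *multi-action* is a finite multi-set of actions, written with $\mid$, and $\tau$ is the empty one. We write $\underline{\alpha}$ for the multi-set of names in $\alpha$. Transitions are labelled by multi-actions with evaluated arguments.

A relation between states is a *strong bisimulation* if every transition of either of two related states is matched by an equally labelled transition of the other, with related targets. States related by such a relation are *strongly bisimilar*.

### 2.2 Linear Process Equations

A *linear process equation* (LPE) has the form
$$P(\vec d)=\mathop{+}_{i\in I}\ \sum_{\vec e_i} c_i\to\alpha_i\,.\,P(\vec g_i),$$
with $I$ finite and non-empty. The condition $c_i$ is a conjunction of distinct atoms, called *conjuncts*. The multi-action $\alpha_i$ has terms as arguments, and $\vec g_i$ contains an *update* term $g_{i,d}$ for every parameter $d$. Other Boolean conditions fit this format by treating their outermost operator as a predicate symbol.

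A *state* assigns values to the parameters. A *valuation* of summand $i$ also assigns values to its sum variables $\vec e_i$. A valuation $\sigma$ is *enabling* if it satisfies $c_i$. It then yields a transition from its state, labelled $\sigma(\alpha_i)$, to the state $\sigma(\vec g_i)$. We write $\mathrm{size}(P)$ for the number of states plus the number of transitions, counting all states.

The *outputs* of a summand are its updates and the arguments of its actions. The set $T_i$ consists of all parameters, the sum variables of summand $i$, and all terms that occur in that summand, including subterms.

### 2.3 Communicating Linear Process Equations

We use the operators of [1].

- In a parallel composition, any non-empty set of operands may move together, and their labels are added.
- The operator $\Gamma$, given a rule $a\mid b\to c$, replaces $a(v)\mid b(v)$ in a label by $c(v)$.
- The operator $\tau_H$ deletes the actions with names in $H$ from a label.
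- The operator $\nabla_A$ keeps exactly the transitions whose label $\omega$ has $\underline\omega\in A$.

Strong bisimilarity is a congruence for these operators.

## 3 Decomposition

Fix an LPE $P$ and sets $V_1,\dots,V_k$ whose union is its set of parameters. Component $j$ will have the parameters $V_j$. The sets may overlap or be empty.

### 3.1 Cleave Correctness Criteria

For each summand we choose which components take part and which pairs of them communicate.

**Definition 1.** A *separation* of $P$ gives, for each $i\in I$, a tree $\mathcal T_i$ on a non-empty set $K_i\subseteq\{1,\dots,k\}$. For each $j\in K_i$ it also gives a *local summand*
$$\sum_{\vec e} c\to\beta\mid \mathsf{sync}^i_{j,j_1}(h_1)\mid\dots\mid \mathsf{sync}^i_{j,j_m}(h_m)\,.\,Q_j(\vec g),$$
where $j_1,\dots,j_m$ are the neighbours of $j$ in $\mathcal T_i$. If $|K_i|<k$, exactly one of these local summands also performs the action $\mathsf{tag}$. The *component* $Q_j$ consists of the local summands of $j$.

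The expressions may use $V_j$, the local sum variables $\vec e$, and arbitrary additional sorts and operations. The $\mathsf{sync}$ names and $\mathsf{tag}$ occur neither in $P$ nor in the *visible part* $\beta$.

The *composition* at a state $s$ of $P$ is
$$\mathsf C(s)=\tau_{\{\mathsf{tag}\}}\Big(\nabla_A\big(\tau_{\mathit{Sync}}(\Gamma(Q_1(s_{|V_1})\parallel\dots\parallel Q_k(s_{|V_k})))\big)\Big).$$
For each edge $\{j,j'\}$ of $\mathcal T_i$, the operator $\Gamma$ has a rule that combines $\mathsf{sync}^i_{j,j'}$ and $\mathsf{sync}^i_{j',j}$ into a fresh name. The set $\mathit{Sync}$ consists of these fresh names, and
$$A=\{\underline{\alpha_i}: i\in I\}\cup\{\underline{\alpha_i\mid\mathsf{tag}}: |K_i|<k\}.$$

Consider a summand $i$. A *step* of a component $j\in K_i$ is a transition of its local summand for $i$. A step of a component $j\notin K_i$ consists of staying in some local state, with empty label.

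A *joint move* from $s$ is a tuple $z=(z_1,\dots,z_k)$ of steps such that $z_j$ starts in $s_{|V_j}$ and the two ends of each edge of $\mathcal T_i$ offer the same synchronisation value. It *realises* $s\xrightarrow{\omega}s'$ if its visible parts add up to $\omega$ and each $z_j$ ends in $s'_{|V_j}$.

**Definition 2.** A separation is a *cleave*, in a given interpretation, if the following hold for every summand.

- **SND.** Every joint move for the summand realises one of its transitions.
- **CMP.** Every transition of the summand is realised by a joint move for it.

**Theorem 1.** For every cleave and every state $s$, the processes $P(s)$ and $\mathsf C(s)$ are strongly bisimilar.

*Proof.* The context admits exactly the joint moves. The details are in Appendix A. ∎

The cleaves of [1] are instances with $k=2$. For a synchronised summand, their requirement ORG implies CMP and their requirement COM implies SND. Their independent summands are those with $|K_i|=1$, for which IND gives both requirements. Theorem 1 thus contains their main theorem, and our lower bounds apply to their cleaves.

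### 3.2 Plans

A plan records which terms each component needs to know.

**Definition 3.** A *plan* for summand $i$ consists of a tree on $\{1,\dots,k\}$ and *bags* $B_1,\dots,B_k\subseteq T_i$ such that:

1. for each $d\in V_j$, the bag $B_j$ contains $d$ and $g_{i,d}$;
2. for each $t\in T_i$, the components whose bags contain $t$ form a non-empty subtree;
3. each compound term lies in some bag together with all its arguments;
4. for each conjunct and each action, some bag contains all its arguments.

Every summand has a plan, since we may take all bags equal to $T_i$. A bag with many terms can still be cheap if a few values determine all of them.

**Definition 4.** For $C\subseteq T_i$, let $\mathrm{cl}(C)$ be the least superset of $C$ that contains a compound term of $T_i$ whenever it contains its arguments. The *capacity* of $B\subseteq T_i$ is
$$\mathrm{cap}(B)=\min\Big\{\prod_{t\in C}|t| \;:\; C\subseteq T_i,\ B\subseteq \mathrm{cl}(C)\Big\}.$$

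The values of $C$ determine those of $\mathrm{cl}(C)$. Hence $\sigma_{|B}$ takes at most $\mathrm{cap}(B)$ values in any interpretation.

Plans for all summands *induce* a separation. For summand $i$ we use the tree of its plan, and assign each conjunct and each action occurrence to one component whose bag contains its arguments. The local summand of $j$ then:

- sums over $\vec e_i$ and over the parameters outside $V_j$;
- tests the conjuncts and performs the actions assigned to $j$;
- offers the values of $B_j\cap B_{j'}$, in a fixed order, to each neighbour $j'$;
- updates each $d\in V_j$ to $g_{i,d}$.

For $k=2$ this has the form of the separation tuples of [1]. Writing $B_{i,j}$ for the bags of summand $i$, we put
$$\mathrm{bound}_j=\prod_{d\in V_j}|d|+\sum_{i\in I}\mathrm{cap}(B_{i,j}).$$

**Theorem 2.** In every interpretation, the separation induced by plans is a cleave, and its $j$-th component has size at most $\mathrm{bound}_j$.

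*Proof.* For CMP, let every component use the valuation that yields the given transition.

For SND, take a joint move from $s$, in which component $j$ uses the valuation $\sigma_j$. Neighbours agree on the terms common to their bags. By condition 2, the value $v(t)=\sigma_j(t)$ is therefore the same for all $j$ with $t\in B_j$. Let $\sigma$ be the restriction of $v$ to the variables. It extends $s$ by condition 1. Condition 3 gives $\sigma(t)=v(t)$ for all $t\in T_i$, by induction on $t$. By conditions 4 and 1, the valuation $\sigma$ is enabling and the joint move realises its transition.

Finally, the source, label and target of the step of $j$ are determined by $\sigma_j$ on $B_j$. So summand $i$ contributes at most $\mathrm{cap}(B_{i,j})$ transitions. ∎

**Example 1.** Let $V_1=\{x_1,\dots,x_m\}$ and $V_2=\{y_1,\dots,y_m\}$, with a single sort of size $N$. Put $t=f(x_1,\dots,x_m)$. Consider a summand with condition $p(t)$, action $\tau$, and updates
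$$x_l:=g_l(t),\qquad y_l:=h(y_l,g_l(t))\qquad(1\le l\le m).$$
Synchronising the parameters that the second component lacks can give it $N^{2m}$ transitions. Instead, let $B_1$ contain $t$ and all $x_l$ and $g_l(t)$. Let $B_2$ contain all $y_l$, $g_l(t)$ and $h(y_l,g_l(t))$. This is a plan with capacities $N^m$ and $N^{m+1}$, because $B_2\subseteq\mathrm{cl}(V_2\cup\{t\})$.

## 4 Completeness of Plans

A general cleave need not transmit the values of terms at all. We show that, for almost all data, it gains little from this freedom.

**Definition 5.** An LPE is *explicit* if in each summand:

1. every sum variable is itself an output;
2. the actions have pairwise distinct names;
3. no conjunct is closed.

The first condition admits inputs such as $\sum_e \mathsf{read}(e)$ and non-deterministic assignments $d:=e$. It also holds for every summand without sum variables.

Let $n\ge1$ bound, for every summand $i$, the total number of conjuncts, actions and terms in $T_i$.

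**Theorem 3.** Let $P$ be explicit. Suppose that $k=2$ or that $V_1,\dots,V_k$ are pairwise disjoint. There is a constant $\kappa$, depending only on $n$, $k$ and $|I|$, with the following property.

Let $L\ge1$ be an integer, and fix for each sort a domain with at least $\kappa L^4$ and at most $2^L$ elements. Then all but a fraction $3|I|/L$ of the interpretations over these domains satisfy the following. For every cleave $Q_1,\dots,Q_k$ of $P$ there are plans for the summands such that
$$\mathrm{bound}_j\le \kappa L^{n+1}\cdot\mathrm{size}(Q_j)\qquad\text{for all } j=1,\dots,k.$$

*Proof.* We give the idea here; the full proof is in Appendix B. If two joint moves agree on an edge, their halves can be exchanged. Suppose that the arguments of some symbol could vary widely on both sides of that edge. Exchanging halves would then produce a large grid of enabling valuations with pairwise distinct arguments, and almost no interpretation admits such a grid.

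So each edge has a side on which the arguments take few values. Orienting all edges away from those sides leads to a component that can learn all the arguments cheaply. Repeating this for all terms and conjuncts builds a plan. A collision estimate then shows that its bags take nearly as many values as their capacities allow. ∎

The same plans serve all components. In the setting of the theorem, plans are therefore near-optimal for the largest component, for the total size, and for any prescribed budget per component.

Now let each sort $D$ have $N^{w(D)}$ elements, for fixed positive integers $w(D)$. Then $\mathrm{cap}(B)=N^{\mathrm{rk}(B)}$ for an integer $\mathrm{rk}(B)$ that does not depend on $N$. Call an integer vector $(b_1,\dots,b_k)$ *feasible* if every summand has a plan with $\mathrm{rk}(B_j)\le b_j$ for all $j$.

**Corollary 1.** Let $P$ and $V_1,\dots,V_k$ be as in Theorem 3, and let $N\to\infty$.

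1. If $(b_1,\dots,b_k)$ is feasible, then one separation is a cleave in every interpretation and has component sizes $O(N^{b_j})$.
2. Otherwise, in all but a fraction $O(1/\log N)$ of the interpretations, every cleave has a component $j$ of size $\Omega(N^{b_j+1}/(\log N)^{n+1})$.

*Proof.* The first claim follows from Theorem 2. For the second, apply Theorem 3 with $L=\lceil\max_D w(D)\log_2N\rceil$. The plans it provides must have $\mathrm{rk}(B_{i,j})\ge b_j+1$ for some $i$ and $j$. ∎

Feasibility can be decided from the syntax and the exponents $w(D)$ alone.

**Corollary 2.** Deciding feasibility is NP-complete. It is already NP-hard for an explicit LPE with one sort and one summand, a partition into two sets, and $b_1=b_2$.

*Proof.* A certificate consists of the plans and, for each bag, a set $C$ as in Definition 4.

The following problem is NP-complete [12]: given a bipartite graph with sides $X$ and $Y$ and integers $a$ and $b$, is there a vertex cover with at most $a$ vertices in $X$ and at most $b$ in $Y$? Take $V_1=X$, $V_2=Y$ and $w=1$. Use one summand that changes no parameter and has a conjunct $p(x,y)$ for each edge $xy$.

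Its plans are exactly the pairs $B_1=X\cup Y'$ and $B_2=Y\cup X'$, with $X'\subseteq X$ and $Y'\subseteq Y$, for which $X'\cup Y'$ is a vertex cover. Put $b_1=|X|+b$ and $b_2=|Y|+a$. Adding isolated vertices to one side makes these equal. ∎

Two remarks relate Theorem 3 to the way cleaves are used.

First, the argument also applies to the reachable parts of the components, and to components restricted by a state invariant as in [1]. The bound then depends on the fraction of valuations still realised; see Proposition 1 in Appendix B.

Second, suppose that the sets $V_j$ are disjoint and that no two states of $P$ are strongly bisimilar. This holds, for instance, if every parameter can always be displayed by an action of its own. By Theorem 1 and congruence, no two states of a component are then bisimilar. In that case strong bisimulation minimisation does not affect the bounds.

## 5 Case Study

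The examples in this section are analytical. Unless stated otherwise, there is one sort of size $N$, the action is $\tau$, and no parameter changes.

### 5.1 Choosing a Plan

*Least synchronisation does not give the smallest components.* Take the condition $p(x,y)$ with $V_1=\{x,x'\}$ and $V_2=\{y\}$, where $|x|=|x'|=N^2$ and $|y|=N$. Transmitting $y$ uses $N$ synchronisation values and gives capacities $(N^5,N)$. Transmitting $x$ uses $N^2$ values but gives capacities $(N^4,N^3)$. Only the second plan improves on the $N^5$ states of the original process.

*Some partitions admit no useful cleave.* Take the condition $\bigwedge_{l,l'\le m}p(x_l,y_{l'})$, with the $x_l$ in $V_1$ and the $y_{l'}$ in $V_2$. A vertex cover of a complete bipartite graph contains a whole side, so every plan has a bag of capacity $N^{2m}$. For almost every $p$, every cleave thus has a component of size $N^{2m}/(\log N)^{O(1)}$. This far exceeds the $N^2$ bits needed to describe $p$.

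### 5.2 Limits of the Characterisation

*Some logarithmic loss is necessary.* Take the condition $p(x,y)$ with $V_1=\{x\}$ and $V_2=\{y\}$. Every plan has a bag of capacity $N^2$. Following Lupanov [13], divide the values of $x$ into blocks of about $\frac12\log_2N$ elements. In state $y$, the second component offers for each block the subset of its elements that satisfy $p(\cdot,y)$. In state $x$, the first component offers every subset of its block that contains $x$. For every $p$ this is a cleave, with sizes $O(N^{3/2})$ and $O(N^2/\log N)$.

*Exceptional interpretations exist.* If $p$ in the previous example is equality, each component can offer its own value. Both then have size $O(N)$.

*The condition on sum variables cannot be dropped.* With the same partition, take the condition $p(x,e)\wedge q(e,y)$, where $e$ is a sum variable. Except in a fraction at most $N^2(3/4)^N$ of the interpretations, this summand is enabled in every state. Components of size $O(N)$ then suffice, although every plan has a bag of capacity at least $N^2$.

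*Trees matter from three components onwards.* Let $k\ge3$ and $V_j=\{x_j\}$, and take the conjuncts $p(x_j,x_{j+1})$ with indices modulo $k$. A cycle has treewidth two, so every plan has a bag of capacity at least $N^3$. Components that synchronise along a ring need only size $O(N^2)$.

## 6 Conclusion

We have extended the cleave theorem to any number of components that synchronise along trees, and added size bounds and a converse. Under the hypotheses of Theorem 3, the achievable component sizes for almost every interpretation are those of plans, up to a polylogarithmic factor. Substantially smaller components must therefore come from outside this setting, for example from the meaning of the data operations, a sparse reachable state space, or minimisation.

It remains open to characterise the achievable sizes for cyclic synchronisation, for sum variables that are not outputs, and for interpreted equality. We have not evaluated plans experimentally.

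## References

1. M. Laveaux, T.A.C. Willemse. Decompositional minimisation of monolithic processes. arXiv:2012.06468, 2020.
2. M. Laveaux, T.A.C. Willemse. Decomposing monolithic processes in a process algebra with multi-actions. ICE 2021, arXiv:2110.00147. Journal version in *J. Log. Algebr. Methods Program.*, 2023.
3. M. Bouwman, M. Laveaux, B. Luttik, T.A.C. Willemse. Decompositional branching bisimulation minimisation of monolithic processes. FACS 2022.
4. J.F. Groote, M.R. Mousavi. *Modeling and Analysis of Communicating Systems*. MIT Press, 2014.
5. S.-S.T.Q. Jongmans, D. Clarke, J. Proença. A procedure for splitting data-aware processes and its application to coordination. *Sci. Comput. Program.* 115–116, 2016.
6. N. Robertson, P.D. Seymour. Graph minors II: Algorithmic aspects of tree-width. *J. Algorithms* 7, 1986.
7. M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.
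8. S. Riis, M. Gadouleau. Max-flow min-cut theorems for multi-user communication networks. arXiv:1012.5224, 2010.
9. E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
10. A. Amarilli, F. Capelli, M. Monet, P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.* 64, 2020.
11. L.-T. Liu, M.-T. Kuo, C.-K. Cheng, T.C. Hu. A replication cut for two-way partitioning. *IEEE Trans. Computer-Aided Design* 14(5), 1995.
12. S.-Y. Kuo, W.K. Fuchs. Efficient spare allocation for reconfigurable arrays. *IEEE Design & Test of Computers* 4(1), 1987.
13. O.B. Lupanov. On rectifier and switching-and-rectifier schemes. *Dokl. Akad. Nauk SSSR* 111, 1956.

## A Proof of Theorem 1

We show that the pairs $(P(s),\mathsf C(s))$ form a strong bisimulation.

Suppose that summand $i$ yields $s\xrightarrow{\omega}s'$. By CMP a joint move realises this transition. Let the components in $K_i$ take their steps together. Their synchronisation actions are combined and hidden. The remaining label is $\omega$, together with one $\mathsf{tag}$ if $|K_i|<k$. This label is allowed and the tag is hidden, so $\mathsf C(s)\xrightarrow{\omega}\mathsf C(s')$.

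Conversely, consider a transition of $\mathsf C(s)$. A non-empty set of components moves, each by one local summand. Suppose that $j$ uses its local summand for $i$, and that $j'$ is a neighbour of $j$ in $\mathcal T_i$. The name $\mathsf{sync}^i_{j,j'}$ is neither hidden nor allowed, so $\Gamma$ must consume it. Hence $j'$ also uses its local summand for $i$, and offers the same value. As $\mathcal T_i$ is connected, all of $K_i$ does so.

The moving components therefore form a disjoint union of sets $K_i$. If there were two or more of these sets, each would have fewer than $k$ elements. The label would then contain at least two tags, which is not allowed. So the transition comes from a joint move for a single summand $i$. By SND this joint move realises a transition $s\xrightarrow{\omega}s'$. The given transition thus has label $\omega$ and target $\mathsf C(s')$. ∎

## B Proof of Theorem 3

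Fix a summand of the explicit LPE $P$, and write $T$ for its set of terms. Let $N_0$ be the smallest domain size, and put
$$r=3n(n+1)L.$$
We take $\kappa$ large enough that $N_0\ge\kappa L^4$ implies
$$N_0\ge 2n^2r^4\qquad\text{and}\qquad N_0\ge 24n^24^nL.$$

### B.1 Properties of Almost Every Interpretation

Choose an interpretation uniformly at random, so that all table entries are independent and uniform. A *query* is a symbol together with a tuple of argument values. We evaluate terms after their subterms, and draw the answer to a query when it is first made. Values are compared only within a sort.

A *grid* is a family $(\sigma_{ab})_{1\le a,b\le r}$ of valuations in which the value of each variable depends only on $a$ or only on $b$.

**Lemma 1.** With probability at least $1-1/L$ the following holds.

> **(G)** On every grid of enabling valuations on which each output takes at most $r$ values, every compound term and every conjunct has fewer than $r^2$ distinct argument tuples.

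*Proof.* Put $m=3nrL$. Fix a grid and evaluate all terms on it. This makes at most $nr^2$ distinct function queries. Call a new function query a *collision* if its answer equals the answer to an earlier one. Given the past, this has probability at most $nr^2/N_0$. So the probability of at least $m$ collisions is at most
$$\binom{nr^2}{m}\Big(\frac{nr^2}{N_0}\Big)^m\le\Big(\frac{n^2r^4}{N_0}\Big)^m\le2^{-m}.$$
The predicates are independent of the functions. The probability that the conjuncts make at least $m$ distinct queries on the grid, and that all of them are true, is therefore at most $2^{-m}$.

There are at most $(2\cdot2^{rL})^n\le2^{2nrL}$ grids. Hence, except with probability $2\cdot2^{-nrL}\le1/L$, every grid of enabling valuations has fewer than $m$ collisions and fewer than $m$ distinct predicate queries.

Assume this, and take a grid as in (G). Each conjunct has fewer than $m$ argument tuples. So every argument of a conjunct takes at most $m$ values, and the same holds for every output since $r\le m$.

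If a compound term takes $v$ values, it has fewer than $v+m$ argument tuples, because among distinct queries with the same answer all but the first are collisions. Each of its arguments then also takes fewer than $v+m$ values. Every compound term lies at depth at most $n-1$ within an output or an argument of a conjunct. By induction on this depth, it has fewer than $(n+1)m=r^2$ argument tuples. ∎

Call a valuation *injective* if it gives distinct values to distinct terms of $T$ of the same sort.

**Lemma 2.** With probability at least $1-1/L$ the following holds.

> **(D)** For every $B\subseteq T$, two independent uniform valuations are both injective and agree on $B$ with probability at most $4^nL/\mathrm{cap}(B)$.

*Proof.* Fix $B\subseteq E\subseteq T$. Let $C$ consist of the variables in $E$ and the compound terms in $E$ that have an argument outside $E$. Induction on terms gives $E\subseteq\mathrm{cl}(C)$, so $\prod_{t\in C}|t|\ge\mathrm{cap}(B)$.

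Choose the interpretation and two valuations $\sigma,\sigma'$ at random. Reveal first the values of all terms under $\sigma$, and then those under $\sigma'$. Consider the event that both valuations are injective and agree on exactly the terms in $E$. We claim that on this event, each value $\sigma'(t)$ with $t\in C$ comes from a new draw.

This is clear for variables. For a compound $t\in C$, the query for $\sigma'(t)$ cannot have been made earlier:

- not for $\sigma(t)$, because $t$ has an argument outside $E$;
- not for $\sigma(t')$ with $t'\ne t$, because then $\sigma(t')=\sigma'(t)=\sigma(t)$;
- not for $\sigma'(t')$ with $t'\ne t$, because then $\sigma'(t')=\sigma'(t)$.

Given the past, a new draw equals $\sigma(t)$ with probability $1/|t|$. The event therefore has probability at most $1/\mathrm{cap}(B)$.

Summing over $E$, the probability in (D) has expectation at most $2^n/\mathrm{cap}(B)$ over the interpretation. By Markov's inequality it exceeds the stated bound with probability at most $2^{-n}/L$. There are at most $2^n$ sets $B$. ∎

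**Lemma 3.** With probability at least $1-1/L$ the following holds.

> **(F)** At least a fraction $2^{-n-1}$ of all valuations are injective and enabling.

*Proof.* Let $Y$ be this fraction and $l$ the number of conjuncts. Put $\delta=2^{-l}$ and $\eta=2n^2/N_0$.

Evaluating $T$ under two random valuations $\sigma,\sigma'$ takes at most $2n$ draws, counting those for variables. With probability at least $1-\eta$, no two draws of the same sort are equal. In that case, induction on terms shows that both valuations are injective, and that $\sigma(t)=\sigma'(t')$ only if $t$ and $t'$ are the same closed term. As no conjunct is closed, the $2l$ predicate queries are then distinct.

It follows that $\mathbb E[Y]\ge(1-\eta)\delta$ and $\mathbb E[Y^2]\le\delta^2+\eta$. Hence $\mathbb E[(Y-\delta)^2]\le3\eta$, and
$$\Pr[Y<\delta/2]\le 12\eta/\delta^2\le24n^24^n/N_0\le1/L.\qquad∎$$

### B.2 From Joint Moves to Plans

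Fix an interpretation and a separation. For each $j$, let $M_j$ be a set of steps of component $j$ for our summand. Call $M_1,\dots,M_k$ *sound* if every joint move in $M_1\times\dots\times M_k$ realises a transition of the summand.

By conditions 1 and 2 of Definition 5, a transition of the summand determines the valuation that yields it. So each such joint move $z$ determines an enabling valuation $\sigma_z$.

**Lemma 4.** Suppose that (G) holds, that $M_1,\dots,M_k$ are sound, and that $k=2$ or the sets $V_j$ are disjoint. Then the joint moves in $M_1\times\dots\times M_k$ can be divided into at most $4^{kn}$ classes, each with a plan, such that the following holds. Within a class, for every $j$, fixing the step $z_j$ leaves at most $r^n$ possibilities for the values of $\sigma_z$ on $B_j$.

*Proof.* Extend the tree of the summand to a tree on all $k$ components. Regard each added edge as carrying a constant synchronisation value. All plans will use this tree. Removing an edge leaves two *sides*. For a side $H$, write $z\bowtie_H z'$ for the tuple that equals $z$ on $H$ and $z'$ elsewhere.

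*Initial classes.* First divide the joint moves according to which component performs each action. This gives at most $k^n$ classes. Within a class, call $j$ a *witness* of an output if that output is the update of a parameter in $V_j$, or an argument of an action performed by $j$. Every output has a witness, and its value under $\sigma_z$ can be read from the step $z_j$ of any witness $j$.

Start with $B_j=V_j$, and add each sum variable to the bag of one of its witnesses. Every variable now lies in a bag.

*Invariant.* We will refine the classes and enlarge their bags. The *key* of $z$ at an edge $\{j,j'\}$ consists of its synchronisation value on that edge and the values of $\sigma_z$ on $B_j\cap B_{j'}$. This key is determined by $z_j$ and the values on $B_j$. For each class $Z$ we maintain three properties.

- **(I1)** The bags that contain a given term form a subtree, if there are any.
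- **(I2)** Let $z,z'\in Z$ have the same key at an edge with side $H$. Then $z\bowtie_Hz'\in Z$. Its valuation agrees with $\sigma_z$ on all bags in $H$, and with $\sigma_{z'}$ on all other bags.
- **(I3)** Within $Z$, fixing $z_j$ leaves at most $r^{|B_j|}$ possibilities for the values on $B_j$.

Initially (I1) holds, because $k=2$ or the sets $V_j$ are disjoint. The values on $B_j$ can be read from $z_j$, which gives (I3).

For (I2), the tuple $z\bowtie_Hz'$ has matching synchronisation values on every edge. Its source states are consistent, because any shared parameters are part of the key. So it is a joint move, with the same distribution of actions. Its bag values are as claimed, since they can be read from the individual steps.

*Placing a term or conjunct.* We process the compound terms, each after its subterms, and then the conjuncts. Let $u$ be the next item and $S$ its set of arguments. Every member of $S$ already lies in a bag. For a side $H$, let $S_H$ be the set of members of $S$ that lie in a bag in $H$. For a key $\xi$ at the corresponding edge, put
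$$U(H,\xi)=\{(\sigma_z)_{|S_H}: z\in Z\text{ has key }\xi\}.$$

**Claim 1.** For each edge and key $\xi$, one of the two sides $H$ has $|U(H,\xi)|<r$.

Suppose not, and let $H$ and $H'$ be the sides. Choose $z^1,\dots,z^r\in Z$ with key $\xi$ and pairwise distinct values on $S_H$. Choose $y^1,\dots,y^r\in Z$ with key $\xi$ and pairwise distinct values on $S_{H'}$. By (I2), each $z^a\bowtie_Hy^b$ lies in $Z$. Let $\sigma_{ab}$ be its valuation.

These valuations are enabling. They form a grid by (I2), since every variable lies in a bag. Every output has a witness on one of the sides, so it takes at most $r$ values. Yet $u$ has $r^2$ distinct argument tuples, again by (I2). This contradicts (G) and proves the claim.

Fix one such small side for every edge and key. Each $z\in Z$ then orients every edge away from the small side for its key. Divide $Z$ into at most $2^{k-1}$ classes according to this orientation.

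Each new class $Z'$ satisfies (I1)–(I3) with the old bags. Indeed, if $z,z'\in Z'$ are as in (I2), then at every edge $z\bowtie_Hz'$ has the key of $z$ or the key of $z'$. It therefore has the same orientation and lies in $Z'$.

An oriented finite tree has a vertex without outgoing edges. Let $j^*$ be such a vertex for $Z'$.

**Claim 2.** Let $H$ be a side that does not contain $j^*$. Within $Z'$, fixing the old key at the edge of $H$ leaves fewer than $r$ possibilities for the values on $S_H$.

Let $\varepsilon^*$ be the edge at $j^*$ whose far side $H^*$ contains $H$. Fix $z'\in Z'$ with the given key, and let $\xi^*$ be its key at $\varepsilon^*$. As $\varepsilon^*$ points towards $j^*$, we have $|U(H^*,\xi^*)|<r$.

Take any $z\in Z'$ with the given key. By (I2), the joint move $z\bowtie_Hz'$ has the same step and bag values at $j^*$ as $z'$, so it has key $\xi^*$ at $\varepsilon^*$. It also has the same values on $S_H$ as $z$. Those values are thus a restriction of a member of $U(H^*,\xi^*)$. This proves the claim.

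We now enlarge the bags for $Z'$. Add each $t\in S$ to all bags on the path from its subtree to $j^*$. If $u$ is a term, also add $u$ to $B_{j^*}$. This preserves (I1).

For (I3), suppose that $t\in S$ is new in $B_j$. Then $t\in S_H$ for the far side $H$ of some edge at $j$, and $j^*\notin H$. The old key at this edge is determined by $z_j$ and the values on the old bag $B_j$. By Claim 2, these leave fewer than $r$ values for $t$. The value of $u$ is determined by those of its arguments. So each added term costs a factor of at most $r$.

For (I2), let $z,z'\in Z'$ have the same new key at some edge. By symmetry we may take $H$ to be the side without $j^*$. The old keys agree, so $z''=z\bowtie_Hz'$ lies in $Z'$ and has the required values on the old bags. It remains to check the added terms.

- A term $t\in S_H$ now lies in the bags at both ends of the edge. It is part of the new key, so $\sigma_{z''}(t)=\sigma_z(t)=\sigma_{z'}(t)$.
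- A term $t\in S\setminus S_H$ lies in an old bag outside $H$, so $\sigma_{z''}(t)=\sigma_{z'}(t)$. It was added only to bags outside $H$.
- By these two cases, $\sigma_{z''}$ and $\sigma_{z'}$ agree on $S$. If $u$ is a term, they thus agree on $u$, which was added only to $B_{j^*}$.

*Delivering the outputs.* When all items have been processed, the bags of each class satisfy conditions 2 and 3 of Definition 3. They also satisfy condition 4 for the conjuncts.

Let $t$ be an output and $j$ one of its witnesses. Consider an edge on the path from the subtree of $t$ to $j$, and let $H$ be the side that contains that subtree. Suppose that $z$ and $z'$ in the class have the same key at this edge. In $z\bowtie_Hz'$ the value of $t$ is $\sigma_z(t)$, by (I2). It is also $\sigma_{z'}(t)$, because the witness $j$ takes the step $z'_j$. So the key at this edge determines the value of $t$.

For all outputs $t$ and all their witnesses at once, add $t$ to the bags on these paths. Each value added to a bag is determined by the step of that component and its previous bag values. Hence (I3) is preserved, and so is (I1). Conditions 1 and 4 of Definition 3 now hold in full, so each class has a plan.

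The number of classes is at most $k^n2^{(k-1)n}\le4^{kn}$, and (I3) gives the stated bound. ∎

### B.3 Counting Steps

**Proposition 1.** Assume the hypotheses of Lemma 4, and that (D) holds. Suppose that a fraction $\gamma>0$ of all valuations are injective and equal to $\sigma_z$ for some joint move $z\in M_1\times\dots\times M_k$. Then the summand has a plan with
$$\mathrm{cap}(B_j)\le 4^{n+2kn}\,L\,r^n\,\gamma^{-2}\,|M_j|\qquad\text{for all }j.$$

*Proof.* One of the classes of Lemma 4 accounts for a set $\Sigma$ of injective valuations that makes up at least a fraction $\gamma'=4^{-kn}\gamma$ of all valuations. Take the plan of that class, and fix $j$.

The valuations in $\Sigma$ give at most $r^n|M_j|$ distinct tuples of values to $B_j$. By the Cauchy–Schwarz inequality, two independent uniform valuations both lie in $\Sigma$ and agree on $B_j$ with probability at least $\gamma'^2/(r^n|M_j|)$. By (D), this probability is at most $4^nL/\mathrm{cap}(B_j)$. Comparing the two bounds gives the claim. ∎

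*Proof of Theorem 3.* By Lemmas 1–3, all but a fraction $3|I|/L$ of the interpretations satisfy (G), (D) and (F) for every summand. These properties do not refer to a cleave. Fix such an interpretation, and let $Q_1,\dots,Q_k$ be any cleave in it.

For a summand $i$, let $M_j$ be the set of all steps of component $j$. These are transitions of $Q_j$ if $j\in K_i$, and there is one for each state of $Q_j$ otherwise. In both cases $|M_j|\le\mathrm{size}(Q_j)$.

The sets $M_j$ are sound by SND. By CMP and (F), Proposition 1 applies with $\gamma\ge2^{-n-1}$. Since $r=3n(n+1)L$, it yields a plan for summand $i$ with
$$\mathrm{cap}(B_{i,j})\le\kappa'L^{n+1}\,\mathrm{size}(Q_j)\qquad\text{for all }j,$$
where $\kappa'$ depends only on $n$ and $k$. Also $\prod_{d\in V_j}|d|\le\mathrm{size}(Q_j)$. Summing over the summands gives
$$\mathrm{bound}_j\le(1+|I|\kappa')\,L^{n+1}\,\mathrm{size}(Q_j)\qquad\text{for all }j.$$
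Taking $\kappa\ge1+|I|\kappa'$ completes the proof. ∎
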